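# Exact Recovery of the Plackett–Luce Model with Ties from Finitely Many Ordinal Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal ratings are often converted to rankings with ties and analyzed with Plackett–Luce type models. Chen, Chakraborty and Bhadra (2026) relate such models to the consecutive-ratio Markov random field (CR–MRF) through the ranking law of independent geometric scores. Those scores take infinitely many values, whereas a CR–MRF has finitely many, and capping the scores changes the law. We prove that the same law is induced *exactly* by a CR–MRF with finite parameters on every rating scale beyond an explicit length. Upper and lower bounds on that length are governed by the number of distinct subset sums of the item strengths. For $p$ items with generic strengths bounded away from zero, $2^{\Theta(p)}$ levels are necessary and sufficient, even if sparse dependence is allowed. We also determine all stage-weight ranking models that a CR–MRF can induce.

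## 1 INTRODUCTION

Ratings of movies, products and language model responses are recorded on finite ordinal scales. A common analysis keeps only the resulting order, with its ties, and fits a list-wise comparison model. It is therefore natural to ask when a model for the ratings implies a given model for the rankings.

For the CR–MRF of Suggala et al. (2017), the main result of this kind is Theorem 2 of Chen, Chakraborty and Bhadra (2026), hereafter CCB. It states that independent geometric scores produce tied groups one after another, each with probability proportional to a product of item weights. Its proof uses the memoryless property, so CCB first remove the largest rating level $M$. The scores in their theorem thus lie outside the finite model. Restoring the cap breaks the conclusion for every $M$, because capping strictly increases the probability that two given items tie.

We show that the conclusion can nevertheless be attained on a finite scale. Small changes to the probabilities of the lower levels can compensate exactly for the missing tail, for all rankings at once.

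### 1.1 Related Works

The ranking law of geometric scores appears earlier in Baker and Scarf (2021) and Henderson (2022), also with unbounded support. A different treatment of ties is the Davidson–Luce model (Firth et al., 2019), which CCB call the weak Plackett–Luce model.

Without ties, Babson et al. (2026) show that every ranking law of independent variables has a finitely supported realization. Turvey (2026) shows that these laws form a set of dimension asymptotic to $e(p-1)!$, so some of them require factorially many atoms. Supports can be reduced one variable at a time by convexity, as in Dughmi et al. (2018). Applied to weak rankings, that argument gives $2^{O(p\log p)}$ atoms. It also leaves cells of probability zero, which a CR–MRF cannot have. We know of no earlier exact realization of the geometric ranking law, for general $p$, by finitely many levels that all have positive probability for every item.

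Our proof borrows several ideas. Ranking probabilities are encoded by the multilinear part of the iterated-sums signature (Diehl et al., 2020). Corrections on disjoint supports are used for fair dice by Gavenčiak et al. (2026). Doubling the order of accuracy at each step goes back to Fer (1958); see Murota et al. (2026) for recent work on short approximate product formulas. The lower bounds use the standard device of flattening a tensor into a matrix.

### 1.2 Our Contributions

1. Theorem 1 obtains the conclusion of CCB's Theorem 2 within the CR–MRF family, for all strengths and all $M$ above an explicit threshold. Their geometric scores are the limit of our models as $M\to\infty$.
2. Theorem 2 gives lower bounds on $M$, including for dependent scores. For generic strengths, the two theorems determine the logarithm of the required scale length up to a constant factor (Corollary 1).
3. Corollary 2 makes the connection an equivalence: a CR–MRF with arbitrary edges can induce a stage-weight model if and only if the weights are multiplicative.

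## 2 BACKGROUND ON THE CR–MRF AND WEAK RANKING MODELS

Let $p\ge2$ and $[p]=\{1,\dots,p\}$. The CR–MRF on $\{0,\dots,M\}^p$ is
$$
\mathbb P(Y=y)\propto\exp\Big\{\sum_{j=1}^p\sum_{m=1}^M\theta^{\rm node}_{j,m}\mathbf 1(y_j\le m-1)+\sum_{j<k}\theta^{\rm edge}_{jk}\frac{(M-y_j)(M-y_k)}{M^2}\Big\},
$$
with finite real parameters. We call it *independent* if all edge parameters vanish. Any strictly positive mass functions $\mu_{j,m}=\mathbb P(Y_j=m)$ define an independent CR–MRF, with $\theta^{\rm node}_{j,m}=\log(\mu_{j,m-1}/\mu_{j,m})$.

The *weak ranking* of $A\subseteq[p]$ lists the groups of tied items of $A$ in increasing order of score. Given positive weights $w(S)$ on nonempty sets, put $W(A)=\sum_{\varnothing\ne B\subseteq A}w(B)$. We say that $Y$ *induces the stage-weight model* $w$ if, for every nonempty $A$ and every ordered partition $(S_1,\dots,S_k)$ of $A$,
$$
\mathbb P\{A\text{ is ranked }(S_1,\dots,S_k)\}=\prod_{i=1}^k\frac{w(S_i)}{W(S_i\cup\dots\cup S_k)}.\tag{1}
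$$

Fix strengths $\gamma_1,\dots,\gamma_p>0$, and write
$$
\gamma(S)=\sum_{j\in S}\gamma_j,\qquad q_j=e^{-\gamma_j},\qquad a_j=e^{\gamma_j}-1,\qquad \pi_{j,m}=(1-q_j)q_j^m .
$$
Let $\mathsf P_\gamma$ denote model (1) with $w(S)=\prod_{j\in S}a_j$, for which $W(A)=e^{\gamma(A)}-1$. Theorem 2 of CCB says that independent scores with masses $\pi_{j,m}$, $m=0,1,2,\dots$, induce $\mathsf P_\gamma$.

## 3 EXACT CONNECTIONS ON A FINITE SCALE

### 3.1 Recovering the Ranking Law

Let $K(A)$ be the number of distinct values of $\gamma(S)$ over $S\subseteq A$, and put $K=K([p])$. Thus $p+1\le K\le2^p$. Let $K_n$ be the number of distinct values of $\gamma(S)$ over $|S|\le n$. Both counts include the empty set. Define
$$
\kappa=\min\{1,\gamma_1,\dots,\gamma_p\},\qquad s=\lfloor\log_2p\rfloor+1,
$$
$$
\Lambda=\prod_{i=0}^{s-1}5p^2K_{\lfloor p/2^i\rfloor},\qquad L_0=\Big\lceil\frac{4K}{\kappa}\log\frac8\kappa\Big\rceil,\qquad M_0=K\Lambda+L_0 .
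$$
All proofs are in the supplement.

**Theorem 1.** *Let $\gamma\in(0,\infty)^p$ and $M\ge M_0$. There is an independent CR–MRF on $\{0,\dots,M\}^p$ that induces $\mathsf P_\gamma$ exactly. In particular, from any remaining set $A$, the next tied group is $S$ with probability*
$$
\frac{\prod_{j\in S}a_j}{\sum_{\varnothing\ne B\subseteq A}\prod_{j\in B}a_j}.
$$
*With $\eta=e^{-\kappa(M-M_0)/2}$, its masses and parameters satisfy*
$$
|\mu_{j,m}/\pi_{j,m}-1|\le\eta/8,\qquad|\theta^{\rm node}_{j,m}-\gamma_j|\le\eta
$$
*for all $j,m$. Moreover,*
$$
K\Lambda\le\min\big\{K^{5s+1},\ (5p^2)^s\,2^{21p/4}\big\}.\tag{2}
$$

**Remark 1.** As $M\to\infty$, these models converge to the geometric scores of CCB, while their ranking law stays exactly $\mathsf P_\gamma$. For fixed $\kappa$ they have $2^{O(p)}$ parameters, yet they match more than $p!$ ranking probabilities.

**Remark 2.** Suppose the strengths are positive integer multiples of a common unit, with multiples at most $p^{O(1)}$, and that $1/\kappa=p^{O(1)}$. Then $K=p^{O(1)}$, so $p^{O(\log p)}$ levels suffice. This covers equal strengths.

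**Remark 3.** Suppose the strengths depend on a categorical covariate. Apply Theorem 1 in each category, with a common $M$. Under indicator coding the resulting node parameters are affine in the covariate, so they define a covariate-dependent CR–MRF in the sense of CCB.

### 3.2 The Number of Levels Required

**Theorem 2.** *Suppose a CR–MRF on $\{0,\dots,M\}^p$ induces $\mathsf P_\gamma$.*

*(a) If it is independent, then $M+1\ge\sqrt{K/2}-1$.*

*(b) In general, $\binom{M+1}2\ge\sqrt{K(J)/2}-1$ for every $J\subseteq[p]$ such that $\theta^{\rm edge}_{jk}=0$ for all $j,k\in J$.*

*(c) If $\mathbb P(Y_j=m)\le2\pi_{j,m}$ for all $j,m$, then $M+1\ge1/(2\kappa)$.*

**Corollary 1.** *Suppose all subset sums of $\gamma$ are distinct, as holds for almost every $\gamma$.*

*(a) Among independent CR–MRFs with $\mu_{j,m}\le2\pi_{j,m}$, the least $M$ at which $\mathsf P_\gamma$ can be induced satisfies $\log(M+2)=\Theta\{p+\log(1/\kappa)\}$, with absolute constants.*

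*(b) Fix $d\ge0$ and suppose $\kappa\ge2^{-p}$. Among all CR–MRFs with at most $dp$ nonzero edges, the least such $M$ is $2^{\Theta(p)}$ as $p\to\infty$, with constants depending only on $d$.*

### 3.3 Which List-Wise Models Can Be Recovered

**Corollary 2.** *A stage-weight model $w$ is induced by some CR–MRF, with finite $M$ and arbitrary edges, if and only if $w(S)=c\prod_{j\in S}a_j$ for some positive $c,a_1,\dots,a_p$. In that case an independent CR–MRF suffices.*

*In particular, let $p\ge3$ and consider the Davidson–Luce weights $w(S)=\delta_{|S|}(\prod_{j\in S}\alpha_j)^{1/|S|}$ with positive parameters. They are induced by a CR–MRF if and only if all $\alpha_j$ are equal and $\delta_1,\dots,\delta_p$ is a geometric progression.*

## 4 CONCLUSIONS

The geometric Plackett–Luce model with ties is exactly the ranking law of a finite CR–MRF, and no other stage-weight model is. For generic strengths and sparse graphs, exactness requires exponentially many levels.

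Some questions remain open. We have not found the best constant in the exponent, nor closed the gap between $\sqrt K$ and $K^{O(\log p)}$ for structured strengths. Theorem 2(b) is weak for dense graphs. The dependence on $\kappa$ is shown to be necessary only when the masses are at most twice the geometric ones.

## References

Babson, E., Duchin, M., Iseli, A., Poggi-Corradini, P., Thurston, D. and Tucker-Foltz, J. (2026). Models of random spanning trees. *Random Structures & Algorithms* 68(3).

Baker, R. and Scarf, P. (2021). Modifying Bradley–Terry and other ranking models to allow ties. *IMA J. Management Mathematics* 32.

Bayer, C. and Teichmann, J. (2006). The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134, 3035–3040.

Chen, Y., Chakraborty, A. and Bhadra, A. (2026). Covariate-dependent joint modeling of multivariate ordinal preferences and its connections with comparison models. arXiv:2610.09070.

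Diehl, J., Ebrahimi-Fard, K. and Tapia, N. (2020). Time-warping invariants of multidimensional time series. *Acta Appl. Math.* 170.

Dughmi, S., Kempe, D. and Qiang, R. (2018). Alea iacta est: auctions, persuasion, interim rules, and dice. arXiv:1811.11417.

Fer, F. (1958). Résolution de l'équation matricielle $dU/dt=pU$ par produit infini d'exponentielles matricielles. *Bull. Cl. Sci. Acad. Roy. Belg.* 44.

Firth, D., Kosmidis, I. and Turner, H. (2019). Davidson–Luce model for multi-item choice with ties. arXiv:1909.07123.

Gavenčiak, T., Haeupler, B. and Rozhoň, V. (2026). General constructions of permutation-fair dice. arXiv:2610.15421.

Henderson, D. A. (2022). Modelling and analysis of rank ordered data with ties via a generalized Plackett–Luce model. arXiv:2212.08543.

Murota, K., Dai, J. W. and Koczor, B. (2026). Product formulae with exponentially improved overhead. arXiv:2611.37887.

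Suggala, A. S., Yang, E. and Ravikumar, P. (2017). Ordinal graphical models: a tale of two approaches. *ICML*.

Turvey, L. (2026). Permutations from ranking independent random variables. arXiv:2610.11895.

---

# SUPPLEMENTARY MATERIAL

## S.1 Further Details of the Ranking Law

We encode $\mathsf P_\gamma$ as an element $G$ of a finite-dimensional algebra and factor $G$ into at most $\Lambda$ simple terms. Section S.2.1 then uses one block of $K$ rating levels per term to restore the missing tail.

### S.1.1 An Algebra of Weak Rankings

Let $\mathcal A$ be the real vector space whose basis consists of the sequences $(S_1|\cdots|S_k)$, $k\ge0$, of disjoint nonempty subsets of $[p]$. The *support* of a sequence is the union of its sets. The product of two sequences is their concatenation if their supports are disjoint, and zero otherwise. This product is associative, and the empty sequence is its unit $1$.

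Let $\mathcal A_S$ be the span of the sequences with support $S$. Define the two-sided ideals
$$
I_j=\bigoplus_{S\ni j}\mathcal A_S,\qquad F_n=\bigoplus_{|S|>n}\mathcal A_S .
$$
Then $I_j^2=0$, $F_nF_n\subseteq F_{2n+1}$ and $F_p=0$. Every element of $1+F_0$ is invertible, and
$$
(1+x)(1+y)=1+x+y\qquad(x,y\in I_j).\tag{S1}
$$

Let $D_j$ act on $\mathcal A_S$ as multiplication by $\mathbf 1(j\in S)$. It is a derivation, meaning that $D_j(xy)=(D_jx)y+x(D_jy)$. So is $D=\sum_j\gamma_jD_j$. For a function $f$, let $f(D)$ act on $\mathcal A_S$ as multiplication by $f(\gamma(S))$. The maps $\sigma^t=e^{-tD}$ are algebra automorphisms, and we write $\sigma=\sigma^1$. All these operators commute and preserve each $I_j$ and $F_n$.

For $x\in\mathbb R^p$, put
$$
g(x)=1+\sum_{S\ne\varnothing}\Big(\prod_{j\in S}x_j\Big)(S).
$$
For vectors $\mu_m=(\mu_{j,m})_{j\in[p]}$, the coefficient of $(S_1|\cdots|S_k)$ in $g(\mu_0)\cdots g(\mu_M)$ is
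$$
\sum_{0\le m_1<\dots<m_k\le M}\ \prod_{i=1}^k\prod_{j\in S_i}\mu_{j,m_i}.\tag{S2}
$$
When the $\mu_{j,\cdot}$ are the mass functions of independent scores, this is the probability that $S_1\cup\dots\cup S_k$ is ranked $(S_1,\dots,S_k)$.

Put $g_0=g(\pi_0)$, so that $g(\pi_m)=\sigma^mg_0$. The products $g_0(\sigma g_0)\cdots(\sigma^Mg_0)$ converge coefficientwise to an element $G\in1+F_0$, and
$$
G=g_0\,(\sigma G).\tag{S3}
$$
Comparing coefficients of a sequence with support $A$ gives
$$
(e^{\gamma(A)}-1)\,G_{(S_1|\cdots|S_k)}=\Big(\prod_{j\in S_1}a_j\Big)G_{(S_2|\cdots|S_k)}.
$$
Hence the coefficients of $G$ are the probabilities (1) under $\mathsf P_\gamma$.

Define the following elements of $I_j$:
$$
\xi_j=\gamma_jG^{-1}(D_jG),\qquad X_j=G^{-1}(D_jg_0)(\sigma G).
$$
The first identity below is immediate. The second follows by applying $D_j$ to (S3) and using $G^{-1}g_0=(\sigma G)^{-1}$:
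$$
DG=G\sum_{j}\xi_j,\qquad(1-\sigma)\xi_j=\gamma_jX_j.\tag{S4}
$$

Finally, suppose $\mu_m$ is obtained from $\pi_m$ by multiplying coordinate $j$ by $1+u$. Then
$$
g(\mu_m)=\sigma^m(g_0+uD_jg_0)=(\sigma^mG)\,(1+u\,\sigma^mX_j)\,(\sigma^{m+1}G)^{-1}.\tag{S5}
$$

### S.1.2 A Short Exact Factorization

Put $\beta(\lambda)=2(1+|\lambda|)/\kappa$.

**Lemma S1.** *There are $\ell\le\Lambda$, items $j_1,\dots,j_\ell$, and entire functions $f_1,\dots,f_\ell$ that are real on $\mathbb R$, such that*
$$
G=\prod_{i=1}^\ell\big(1+f_i(D)\xi_{j_i}\big),\qquad|f_i(\lambda)|\le\beta(\lambda)^s\quad\text{for }\operatorname{Re}\lambda\ge\kappa/2 .
$$

*Proof.* **Step 1: words and residuals.** A *letter* is a pair $(j,f)$, where $j\in[p]$ is its *item* and $f$, its *multiplier*, is entire and real on $\mathbb R$. Its value is $1+f(D)\xi_j$. A *word* $h$ is a finite sequence of letters, and its value $\langle h\rangle$ is the ordered product of their values. Besides concatenation, we use four operations:

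- $h^{-1}$ reverses $h$ and negates every multiplier. By (S1), its value is $\langle h\rangle^{-1}$.
- $\sigma^th$ multiplies every multiplier by $e^{-t\lambda}$. Its value is $\sigma^t\langle h\rangle$.
- $h^{j,c}$, for real $c$, multiplies the multiplier of every letter with item $j$ by $1+c\lambda$.
- $h|_k$, for $0\le k\le p$, deletes every letter whose item exceeds $k$.

Deletion commutes with concatenation and with the other three operations.

Let the letters of $h$ have items $j_i$ and values $1+x_i$, for $i=1,\dots,\ell$. Put $P_i=(1+x_1)\cdots(1+x_i)$ and $H=\langle h\rangle$, and define elements of $I_j$ by
$$
B_j(h)=\sum_{i:\,j_i=j}P_{i-1}(Dx_i)P_{i-1}^{-1},\qquad\rho_j(h)=H\xi_jH^{-1}-B_j(h).
$$
Since $(Dx_i)x_i=0$, replacing the $i$th factor of $H$ by $Dx_i$ gives $P_{i-1}(Dx_i)P_{i-1}^{-1}H$. Therefore
$$
DH=\sum_jB_j(h)H,\qquad\langle h^{j,c}\rangle=\{1+cB_j(h)\}H.\tag{S6}
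$$
In the second identity, all higher powers of $c$ vanish because $I_j^2=0$.

Set $\rho_{j,k}=\rho_j(h|_k)$ for $j\le k$, and $\rho_{j,k}=0$ for $j>k$. With $H_k=\langle h|_k\rangle$, define the *residuals*
$$
R_k(h)=\sum_j\rho_{j,k}=H_k\Big(\sum_{j\le k}\xi_j\Big)H_k^{-1}-(DH_k)H_k^{-1}.\tag{S7}
$$
Call $h$ *$n$-accurate* if $R_k(h)\in F_n$ for every $k$. The empty word is $0$-accurate.

In Steps 2–4, fix an $n$-accurate word $h$ of length $\ell$ and an integer $n'$ with $n\le n'\le2n+1$. Write $R_k=R_k(h)$, and note that $R_0=0$. We construct an $n'$-accurate word.

**Step 2: a word for a multiple of the residual.** For real $c$, let $b_j^c$ be the concatenation of $h$, the letter $(j,c)$ with constant multiplier, and $(h^{j,c})^{-1}$. By (S6) and (S1),
$$
\langle b_j^c\rangle=H(1+c\xi_j)H^{-1}\{1-cB_j(h)\}=1+c\rho_j(h).
$$
The same calculation applies to $h|_k$ when $j\le k$. When $j>k$, the word $b_j^c|_k$ is $(h|_k)(h|_k)^{-1}$. In both cases,
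$$
\langle b_j^c|_k\rangle=1+c\rho_{j,k}.
$$
Deleting letters with item $k$ does not change the value of a word modulo $I_k$. Hence
$$
\rho_{j,k}-\rho_{j,k-1}\in I_j\cap I_k .
$$

Now form the word
$$
y^c=\prod_{k=1}^p\ \prod_{j=1}^p\ (b_j^c|_k)\,(b_j^c|_{k-1})^{-1}.
$$
By (S1) in $I_j$, its $(k,j)$ factor has value $1+c(\rho_{j,k}-\rho_{j,k-1})$. By (S1) in $I_k$, the product over $j$ has value $1+c(R_k-R_{k-1})$.

In $y^c|_r$, the factors with $k\le r$ are unchanged, and those with $k>r$ have value $1$. Since every $R_k$ lies in $F_n$,
$$
\langle y^c|_r\rangle=\prod_{k\le r}\{1+c(R_k-R_{k-1})\}\equiv1+cR_r\pmod{F_{n'}}.\tag{S8}
$$

**Step 3: inverting $D$.** We use the Richter–Tchakaloff theorem (see Bayer and Teichmann, 2006). Given a finite positive measure and $N$ integrable real functions, one of them the constant $1$, some positive combination of at most $N$ point masses has the same $N$ integrals.

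Apply it to $e^{-\kappa t/2}\,dt$ on $[0,\infty)$ and the functions $e^{-(\lambda-\kappa/2)t}$, where $\lambda$ ranges over the $K_{n'}$ numbers
$$
\{\kappa/2\}\cup\{\gamma(S):1\le|S|\le n'\}.
$$
This gives at most $K_{n'}$ pairs $c_\nu>0$, $t_\nu\ge0$ such that
$$
\sum_\nu c_\nu e^{-t_\nu\lambda}=1/\lambda\quad\text{for each of these }\lambda.\tag{S9}
$$

Let $v=\prod_\nu\sigma^{t_\nu}y^{c_\nu}$ and $V_r=\langle v|_r\rangle$. Put $Q_r=\sum_\nu c_\nu\sigma^{t_\nu}R_r\in F_n$. By (S8) and (S9),
$$
V_r\equiv1+Q_r,\qquad DQ_r\equiv R_r\pmod{F_{n'}}.
$$
By (S7), the product rule, and $F_nF_n\subseteq F_{n'}$,
$$
R_r(vh)=V_rR_rV_r^{-1}-(DV_r)V_r^{-1}\equiv R_r-DQ_r\equiv0\pmod{F_{n'}}.
$$
Thus $vh$ is $n'$-accurate.

**Step 4: length and multipliers.** Each $y^c$ has at most $2p^2(2\ell+1)$ letters. The length $\ell'$ of $vh$ therefore satisfies
$$
\ell'+1\le(1+4p^2K_{n'})(\ell+1)\le5p^2K_{n'}(\ell+1).
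$$
Up to sign, every multiplier of $vh$ is one of
$$
f,\qquad e^{-t_\nu\lambda}f,\qquad e^{-t_\nu\lambda}(1+c_\nu\lambda)f,\qquad c_\nu e^{-t_\nu\lambda},
$$
where $f$ is a multiplier of $h$. For $\operatorname{Re}\lambda\ge\kappa/2$, equation (S9) at $\kappa/2$ gives $|c_\nu e^{-t_\nu\lambda}|\le2/\kappa$. Also, $\beta(\lambda)$ is at least both $2/\kappa$ and $1+2|\lambda|/\kappa$. So if the multipliers of $h$ are bounded by $\beta^i$ on this half-plane, with $i\ge0$, then those of $vh$ are bounded by $\beta^{i+1}$.

**Step 5: iteration.** Start from the empty word and pass through the accuracies
$$
0=\lfloor p/2^s\rfloor,\ \lfloor p/2^{s-1}\rfloor,\ \dots,\ \lfloor p/2\rfloor,\ p .
$$
After $s$ steps we have a $p$-accurate word of length less than $\Lambda$, with multipliers bounded by $\beta^s$. Let $H$ be its value. Since $F_p=0$, equation (S7) gives $DH=H\sum_j\xi_j$. Together with (S4), this yields $D(GH^{-1})=0$. As $D$ is injective on $F_0$, we conclude that $H=G$. ∎

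## S.2 Proofs

### S.2.1 Proof of Theorem 1

**Construction.** Take the factorization of Lemma S1. For each $i\le\ell$, write $j=j_i$ and $L=M+1-(i-1)K$, and define
$$
\Phi_i(z)=\frac{\gamma_j\,z^{L}f_i(-\log z)}{1-z}.
$$
The set $\{e^{-\gamma(S)}:S\ni j\}\subset(0,q_j]$ has at most $K$ points. Let
$$
U_i(z)=\sum_{r=0}^{K-1}u_{i,r}z^r
$$
be the real polynomial of least degree that agrees with $\Phi_i$ on this set.

At level $m=(i-1)K+r$, where $0\le r<K$, set $\mu_{j_i,m}=(1+u_{i,r})\pi_{j_i,m}$. These levels are distinct and lie below $K\Lambda\le M$. For every other pair $(j,m)$ with $m\le M$, set $\mu_{j,m}=\pi_{j,m}$.

**Exactness.** At most one item is changed at each level, so (S5) applies to every level and the product telescopes. Using (S1) within each block of $K$ levels,
$$
g(\mu_0)\cdots g(\mu_M)=G\,\prod_{i=1}^\ell\big\{1+\sigma^{(i-1)K}U_i(\sigma)X_{j_i}\big\}\,(\sigma^{M+1}G)^{-1}.
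$$
On $\mathcal A_S$ with $S\ni j_i$, the map $\sigma$ is multiplication by an interpolation node of $U_i$. Hence, by (S4),
$$
\sigma^{(i-1)K}U_i(\sigma)X_{j_i}=\sigma^{M+1}f_i(D)\,\gamma_{j_i}(1-\sigma)^{-1}X_{j_i}=\sigma^{M+1}f_i(D)\xi_{j_i}.
$$
By Lemma S1, the product over $i$ equals $\sigma^{M+1}G$. Therefore
$$
g(\mu_0)\cdots g(\mu_M)=G.\tag{S10}
$$
The coefficient of $(\{j\})$ in (S10) gives $\sum_m\mu_{j,m}=1$. Once we show that all masses are positive, (S2) and (S10) prove that they define an independent CR–MRF inducing $\mathsf P_\gamma$.

**Positivity.** Fix $i$, with $j$ and $L$ as above. Then
$$
L\ge L_0+(M-M_0),\qquad L_0\ge4K\log8\ge8K .
$$
Let $0<x\le q_j$, so that $x\le e^{-\kappa}$, and put $b=4/(\kappa x)$. On the disc $|z-x|\le1/b$ we have
$$
|z|\le xe^{\kappa/4}\le x^{3/4}\le e^{-3\kappa/4},\qquad|\log(z/x)|\le1/3 .
$$
The disc lies in the right half-plane and avoids $1$, so $\Phi_i$ is analytic on it.

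For $z$ in the disc, $\lambda=-\log z$ satisfies $\operatorname{Re}\lambda\ge\kappa/2$ and $1+|\lambda|\le4/3+\log(1/x)\le2/x$. Thus $\beta(\lambda)\le b$. Also $|1-z|\ge1-e^{-3\kappa/4}\ge\kappa/2$ and $\gamma_j\le\log(1/x)\le1/x$, so $\gamma_j/|1-z|\le b$. It follows that $|\Phi_i(z)|\le b^{s+1}x^{3L/4}$.

For $0\le r<K$, Cauchy's estimate together with $s\le K$ and $L\ge8K$ gives
$$
\frac{|\Phi_i^{(r)}(x)|}{r!}\le b^{s+1+r}x^{3L/4}\le(4/\kappa)^{2K}x^{3L/4-2K}\le(4/\kappa)^{2K}e^{-\kappa L/2}.
$$
By the mean value theorem for divided differences, the last quantity bounds every divided difference in Newton's formula for $U_i$. The nodes lie in $(0,1)$, so the coefficients of the Newton basis polynomial of degree $r$ are at most $2^r$ in absolute value. Since $e^{-\kappa L_0/2}\le(\kappa/8)^{2K}$ and $K\ge3$,
$$
|u_{i,r}|\le2^K(4/\kappa)^{2K}e^{-\kappa L/2}\le2^{-K}\eta\le\eta/8 .
$$

All masses are therefore positive and satisfy the stated bound. Since $\log(\pi_{j,m-1}/\pi_{j,m})=\gamma_j$, we also get
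$$
|\theta^{\rm node}_{j,m}-\gamma_j|\le\frac{2(\eta/8)}{1-\eta/8}\le\eta .
$$

**Proof of (2).** Since $K\ge p+1\ge3$, we have $5p^2\le K^4$. Hence $K\Lambda\le K(5p^2K)^s\le K^{5s+1}$.

For $0<\alpha\le1$,
$$
K_{\lfloor\alpha p\rfloor}\le\sum_{r\le\alpha p}\binom pr\le\alpha^{-\alpha p}(1+\alpha)^p\le(e/\alpha)^{\alpha p}.
$$
Use this with $\alpha=2^{-i}$ for $i\ge2$, and bound each of $K$, $K_p$ and $K_{\lfloor p/2\rfloor}$ by $2^p$. Because
$$
\sum_{i\ge2}2^{-i}(i+\log_2e)=\tfrac32+\tfrac12\log_2e<\tfrac94,
$$
we obtain $K\Lambda\le(5p^2)^s\,2^{3p+9p/4}$. ∎

### S.2.2 Proof of Theorem 2

Take $J=[p]$ in part (a). In parts (a) and (b) we may assume $K(J)>2$, since otherwise the bounds are trivial.

Put $\tau=\sqrt{K(J)/2}>1$. Let $A$ be the shortest initial segment of $J$ with $K(A)\ge\tau$, and let $B=J\setminus A$. Adding one item at most doubles the number of subset sums, so $K(A)<2\tau$. Since $K(J)\le K(A)K(B)$, we also have $K(B)\ge\tau$.

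We use Cauchy's determinant in the following form. If the $x_i$ are distinct and positive, the $y_k$ are distinct and positive, and $x_iy_k\ne1$ for all $i,k$, then the matrix with entries $1/(1-x_iy_k)$ has full rank.

**(a)** For nonempty $S\subseteq A$ and $T\subseteq B$, the probability that all items of $S\cup T$ tie is
$$
\sum_{m=0}^M\Big(\prod_{j\in S}\mu_{j,m}\Big)\Big(\prod_{j\in T}\mu_{j,m}\Big)=\frac{\prod_{j\in S}a_j\prod_{j\in T}a_j}{e^{\gamma(S)}e^{\gamma(T)}-1}.
$$
View both sides as matrices indexed by $(S,T)$. The left side has rank at most $M+1$. On the right, keep one row and one column for each distinct subset sum, and rescale them. Cauchy's determinant shows that the rank is at least $\min\{K(A),K(B)\}-1\ge\tau-1$.

**(b)** For $\varnothing\ne S\subseteq A$ and $T\subsetneq B$, consider the ranking of $[p]$ with exactly two groups, the second being $S\cup T$. Under $\mathsf P_\gamma$ its probability is
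$$
\frac{\prod_{j=1}^pa_j}{e^{\gamma([p])}-1}\cdot\frac1{e^{\gamma(S)}e^{\gamma(T)}-1}.
$$
As before, this matrix has rank at least $\tau-1$.

Under the CR–MRF, the same probability is a sum over $0\le m<m'\le M$. Each term is the probability of the vector equal to $m'$ on $S\cup T$ and to $m$ elsewhere. No edge joins $A$ to $B$, so each term is a function of $S$ times a function of $T$. The rank is therefore at most $\binom{M+1}2$.

**(c)** For every $j$, we have $1\le2\sum_{m\le M}\pi_{j,m}\le2(M+1)\min\{1,\gamma_j\}$. ∎

### S.2.3 Proof of Corollary 1

Here $K=2^p$. Theorem 1 gives $\log(M_0+2)=O\{p+\log(1/\kappa)\}$, and its model has no edges and satisfies $\mu_{j,m}\le2\pi_{j,m}$. This proves both upper bounds.

For the lower bound in (a), Theorem 2(a) and (c) give $M+2\ge2^{(p-1)/2}$ and $(M+2)^2\ge1/\kappa$.

For (b), Turán's theorem says that a graph with $p$ vertices and at most $dp$ edges has an edgeless vertex set $J$ with $|J|\ge p/(2d+1)$. Since $K(J)=2^{|J|}$, Theorem 2(b) gives $M\ge2^{\Omega(p)}$. ∎

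### S.2.4 Proof of Corollary 2

Sufficiency is Theorem 1 with $\gamma_j=\log(1+a_j)$, because the constant $c$ cancels in (1).

For necessity, fix $k$, put $A=[p]\setminus\{k\}$, and let $\varnothing\ne S\subseteq A$. The set $S$ is the first group in $A$ exactly when the ranking of $[p]$ begins with $S$, with $S\cup\{k\}$, or with $\{k\}$ followed by $S$. Hence
$$
\frac{w(S)}{W(A)}=\frac{w(S)+w(S\cup\{k\})}{W([p])}+\frac{w(\{k\})}{W([p])}\cdot\frac{w(S)}{W(A)} .
$$
Dividing by $w(S)$ shows that $a_k:=w(S\cup\{k\})/w(S)$ does not depend on $S$. Next, $w(\{j\})a_k=w(\{j,k\})=w(\{k\})a_j$, so $w(\{j\})=ca_j$ for a common $c>0$. Induction on $|S|$ gives $w(S)=c\prod_{j\in S}a_j$.

For Davidson–Luce weights,
$$
\frac{w(\{j,k\})}{w(\{j\})}=\frac{\delta_2}{\delta_1}\sqrt{\frac{\alpha_k}{\alpha_j}}
$$
must be the same for all $j\ne k$. When $p\ge3$, this forces all $\alpha_j$ to equal one value $\alpha$. Then $w(S)=\alpha\,\delta_{|S|}$, which has the product form exactly when $\delta_1,\dots,\delta_p$ is a geometric progression. ∎
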